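# Posterior Sampling for Continuous Control Attains the Minimax Bayesian Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that controls an unknown system has to pay for exploration. We determine this price for posterior sampling for reinforcement learning (PSRL) when transitions and rewards are linear in $d$ known features and the noise is Gaussian. For episode length $H$ and $T$ time steps, Fan and Ming (2021) gave the Bayesian regret bound $\tilde O(H^{3/2}d\sqrt T)$. We prove the bound $O(d\sqrt{HT})$, plus a lower-order term, for every prior and any state dimension up to $d$. The leading term has no logarithmic factor, and it remains valid for unstable linear systems. A lower bound shows that no algorithm can improve it by more than a universal constant. For Gaussian process priors with bounded Hölder kernels we obtain $\tilde O(\sqrt{H\gamma_TT})$, where $\gamma_T$ is the information gain. This improves the bound of Flynn et al. (2026) by a factor of $\sqrt H$.

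## 1 Introduction

In reinforcement learning (RL), the same actions must both collect reward and identify the environment. With continuous states, a standard way to generalize from data is to model the next state as a linear function of known features plus Gaussian noise. We ask how efficiently such a model can be explored. In this section $d_s$ is the state dimension, $d$ is the feature dimension, and $K=T/H$ is the number of episodes. Rewards and reward noise are of order one.

**Frequentist Regrets with Optimism.** For this model, Kakade et al. (2020) bound the regret of an optimistic algorithm by $\tilde O(H\sqrt{d(d+d_s+H)T})$. Wang et al. (2024) analyze optimistic maximum likelihood for general model classes. Their leading term is the square root of the product of the total return variance, an eluder dimension and a bracketing entropy. Inserting $d$ for the eluder dimension and the parameter count $dd_s$ for the entropy gives $\tilde O(d\sqrt{d_sHT})$. Both methods optimize over a confidence set of models.

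**Bayesian Regrets with Posterior Sampling.** PSRL (Strens, 2000; Osband et al., 2013) plans in one sampled model per episode. The bounds of Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) involve a Lipschitz constant that hides the dependence on $H$. Fan and Ming (2021) controlled this constant through the noise and obtained $\tilde O(H^{3/2}d\sqrt T)$ for linear kernels. Flynn et al. (2026) obtained $\tilde O(H\sqrt{\gamma_TT})$ for bounded Hölder kernels.

Goo and Hong (2026) showed that PSRL is minimax optimal up to logarithms, under arbitrary priors, in tabular and linear-mixture MDPs. Our model is not of either type, since a Gaussian density is not linear in its mean.

**Remaining Gaps in $H$ and in Logarithmic Factors.** The continuous-control bounds above exceed the optimal rate by a polynomial factor. They also lose logarithms, a loss already present in analyses of Thompson sampling for linear bandits (Dong and Van Roy, 2018; Hamidi and Bayati, 2021; Zhu et al., 2026). Gopalan (2026) attains frequentist regret $O(d\sqrt T)$ in linear bandits with a modified sampler, whose mean is frozen so that actions within a stage do not depend on that stage's noise. Exact posterior sampling has no such independence, and in control the states themselves depend on the noise. This leaves the question: *does unmodified PSRL attain the optimal regret in continuous control, up to a constant?*

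**Our Results.** It does, once the number of episodes exceeds an explicit threshold.

**First**, Theorem 1 bounds the Bayesian regret under any prior by $O(\nu\sqrt{d(d+d_s)K})$ plus a lower-order term. Here $\nu=O(H)$ bounds the standard deviation of the return of an optimal policy. For linear kernels the leading term is $O(d\sqrt{HT})$, without any stability assumption (Corollary 1).

**Second**, Theorem 2 gives $\tilde O(\sqrt{H\gamma_TT})$ in the setting of Flynn et al. (2026).

**Third**, Theorem 3 gives the lower bound $\Omega(H\sqrt{d(d+d_s)K})$ for all $d$ and $d_s$, and $\Omega(d\sqrt{HT})$ for linear kernels.

To our knowledge, these are the first matching upper and lower bounds for this model. Our guarantees are Bayesian and assume exact sampling and planning. We do not claim that the lower-order terms are optimal.

## 2 Preliminaries

### 2.1 Problem Formulation

States lie in $\mathbb R^{d_s}$ and actions in $\mathcal A\subset\mathbb R^{d_a}$. An episode has $H$ steps and starts from a known distribution $\rho$. Write $h_i=(s_i,a_i)$. In the MDP $M$,
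$$s_{i+1}=f^M(h_i)+\sigma_f\epsilon^f_i,\qquad r_i=\bar r^M(h_i)+\sigma_r\epsilon^r_i .$$
The noises are independent standard Gaussians, $\sigma_f,\sigma_r>0$ are known, and $|\bar r^M|\le R_{\max}$. We stack the observations as
$$y_i=(s_{i+1}/\sigma_f,\ r_i/\sigma_r)=g^M(h_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,I_m),\quad m=d_s+1 .$$
If the reward function is known, we take $\sigma_r=0$, drop the last coordinate and set $m=d_s$.

Policies may depend on the step. The return is $R=\sum_ir_i$, and $V^M_\mu$ is its mean under policy $\mu$ in $M$. Two values differ by at most $B=2HR_{\max}$. We assume that an optimal policy $\mu^M$ can be chosen measurably in $M$.

Let $\nu^2$ bound the variance of $R$ under $(M,\mu^M)$ for prior-almost every $M$. One can always take
$$\nu=HR_{\max}+\sigma_r\sqrt H. \tag{1}$$

The true MDP $M^*$ is drawn from the prior. The history $\mathcal H_k$ consists of all samples and observations before episode $k$. PSRL draws $M^k$ from the posterior given $\mathcal H_k$ and runs $\mu^k=\mu^{M^k}$. With $\mu^*=\mu^{M^*}$, $K\ge2$ and $T=KH$, define
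$$\Delta_k=V^{M^*}_{\mu^*}-V^{M^*}_{\mu^k},\qquad \mathrm{BayesRegret}(T)=\sum_{k=1}^K\mathbb E\Delta_k .$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $C$ is a universal constant that may change between lines.

### 2.2 Linear Model Assumption

Except in Section 3.5, we assume
$$g^M(h)=g_0(h)+\Theta\phi(h),$$
where $g_0$ and $\phi$ are known measurable maps and $\phi(h)\in\mathbb R^d$. The prior on $\Theta\in\mathbb R^{m\times d}$ is arbitrary, subject to the reward bound. This covers Gaussian priors on the transition weights, combined with known rewards or with Gaussian reward weights conditioned on $|\bar r^M|\le R_{\max}$.

Let $\Lambda\ge1$ be any number such that, with probability at least $1-K^{-2}$,
$$\|\Theta^*\|\le\Lambda\quad\text{and}\quad\|\phi(h)\|\le\Lambda\ \text{ at all $T$ pairs visited by PSRL}. \tag{2}$$
Such a number always exists, and the algorithm does not use it. Put
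$$\ell=\log(2T\Lambda),\qquad D=d(d+m).$$

We also fix a set $\mathcal V$ of at most $5^m$ unit vectors such that $\|Q\|\le2\max_{v\in\mathcal V}\|Q^\top v\|$ for every matrix $Q$ with $m$ rows. A $\frac12$-net of the unit sphere has this property (Vershynin, 2018, Chapter 4).

## 3 Bayesian Regret Analysis

### 3.1 Regret Decomposition

We use three trajectories:

- the real trajectory $\tau_k$, generated by $\mu^k$ in $M^*$;
- an imagined trajectory $\tilde\tau_k$, generated by $\mu^k$ in $M^k$;
- one reference trajectory $\tau^*$, generated by $\mu^*$ in $M^*$ and shared by all episodes.

The last two use fresh randomness and are never shown to the agent. By the definition of PSRL,
$$(M^*,\tau^*)\text{ and }(M^k,\tilde\tau_k)\text{ are i.i.d. given }\mathcal H_k. \tag{3}$$
In particular, as in Osband et al. (2013),
$$\mathbb E\Delta_k=\mathbb E\big[V^{M^k}_{\mu^k}-V^{M^*}_{\mu^k}\big]. \tag{4}$$

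### 3.2 Dependency on H in the Value Difference

Fix a policy $\mu$ and two MDPs $M,M'$, and let $\delta=g^{M'}-g^M$.

A *cutoff* is a sequence of $\{0,1\}$-valued functions $\chi_1\ge\dots\ge\chi_H$, where $\chi_i$ depends only on $h_1,\dots,h_i$. The *retained part* of a trajectory is the list of those $h_i$ with $\chi_i=1$. The cutoff is *admissible* if, on every trajectory,
$$Z:=\sum_i\chi_i\|\delta(h_i)\|^2\le z,\qquad z:=\frac1{64\log K}<\frac14 .$$

For $t\in[0,2]$, let $P_t$ be the law of the trajectory of $\mu$ when
$$y_i=g^M(h_i)+t\chi_i\delta(h_i)+\epsilon_i .$$
Thus $P_0$ is the law in $M$. Let $P'$ be the law in $M'$, and write $E_t,E'$ for the corresponding expectations.

Couple $P_1$ and $P'$ by using the same initial state and noises. They then produce the same state-action pairs up to and including the first step with $\chi_i=0$. Hence the retained part has the same law under $P_1$ and $P'$.

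**Lemma 1** (Change of measure). *For an admissible cutoff, any $t,t'\in[0,2]$ and any $[0,1]$-valued function $F$ of the trajectory,*
$$E_tF\le e\,E_{t'}F+K^{-2}.$$

Appendix A contains the proof. The lemma lets us compare values without a sum over steps.

**Lemma 2** (Value difference). *If the cutoff is admissible and $\mathrm{Var}_{P_0}(R)\le\nu^2$, then*
$$V^M_\mu-V^{M'}_\mu\le\nu\sqrt{6\min(E_0Z,E'Z)}+\frac{2\nu}K+B\,P'(\chi_H=0).$$

*Proof.* Let $N=\sum_i\chi_i\langle\delta(h_i),y_i-g^M(h_i)\rangle$. Then $\mathcal L_t=dP_t/dP_0=\exp(tN-t^2Z/2)$, so $\mathcal L_1^2=\mathcal L_2e^Z$. Since $Z\le1$, Lemma 1 gives
$$E_0(\mathcal L_1-1)^2=E_2e^Z-1\le2E_2Z\le6\min(E_0Z,E_1Z)+2K^{-2}.$$
Also $E_1Z=E'Z$, because $Z$ depends only on the retained part. By Cauchy–Schwarz,
$$|E_0R-E_1R|=\big|E_0[(R-E_0R)(\mathcal L_1-1)]\big|\le\nu\sqrt{E_0(\mathcal L_1-1)^2}.$$

Under the coupling of $P_1$ and $P'$, the returns agree when $\chi_H=1$. Otherwise they differ by at most $B$, since the reward noises cancel. So $|E_1R-E'R|\le BP'(\chi_H=0)$. Adding the two estimates proves the lemma. $\square$

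**Remark.** Fan and Ming (2021) bound the value difference by a multiple of $H\sum_i\|\delta(h_i)\|$. Lemma 2 replaces this by $\nu(\sum_i\|\delta(h_i)\|^2)^{1/2}$. Kakade et al. (2020) used Gaussian $\chi^2$ bounds one step at a time. Comparing returns through a variance and a divergence is also the route to the horizon-free bounds of Foster et al. (2024) and Wang et al. (2024). The cutoff lets us charge poorly explored trajectories their probability rather than its square root, which keeps them out of the leading term.

### 3.3 Removing the Logarithm from the Sum of Variances

We begin with a coarse estimate. For a trajectory $\tau$, let
$$G(\tau)=\sum_i\phi(h_i)\phi(h_i)^\top,\qquad A_n=\Lambda^{-2}I+\sum_{k<n}G(\tau_k),\qquad x_n(\tau)=\operatorname{tr}(A_n^{-1}G(\tau)).$$
The quantity $x_n(\tau)$ plays the role of the sum of posterior variances along $\tau$.

Let $\hat\Theta_n=\big(\sum(y-g_0(h))\phi(h)^\top\big)A_n^{-1}$, where the sum runs over all steps before episode $n$. Define
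$$\beta=50(d+m)\ell,\qquad\eta=\frac z{4\beta},\qquad\mathcal C_n=\big\{\Theta:\|(\Theta-\hat\Theta_n)A_n^{1/2}\|^2\le\beta\big\},$$
$$\chi^n_i=\mathbf 1\Big\{\sum_{i'\le i}\|\phi(h_{i'})\|^2_{A_n^{-1}}\le\eta\Big\},\qquad p_n=\mathbb P(x_n(\tau^*)>\eta).$$
The event $\{x_n>\eta\}=\{\chi^n_H=0\}$ is determined by the retained part.

**Lemma 3** (Coarse estimate). *Let $1\le n\le k\le K$.*

*(a) The event $\mathcal E_{n,k}=\{\Theta^*,\Theta^k\in\mathcal C_n\}$ has probability at least $1-4K^{-2}$. On it, $\chi^n$ is admissible for $(M^k,M^*)$.*

*(b) Suppose $F(\tau)\in[0,1]$ depends only on $\mathcal H_k$, on $\tau^*$, and on the part of $\tau$ retained by $\chi^n$. Then*
$$\mathbb EF(\tau_k)\le e\,\mathbb EF(\tilde\tau_k)+5K^{-2},\qquad\mathbb EF(\tilde\tau_k)\le e\,\mathbb EF(\tau_k)+5K^{-2}.$$

*(c) $\sum_{n\le K}p_n\le CD\ell^2\log K$.*

Appendix B contains the proof. We now refine the estimate using only the retained data from episode $n$ onward. Fix $n$ and, for $1\le j\le K-n+1$, let
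$$\bar G(\tau)=\sum_i\chi^n_i\phi(h_i)\phi(h_i)^\top,\qquad\bar G_j=\bar G(\tau_{n+j-1}),$$
$$U_j=\frac{A_n}\beta+\frac1j\sum_{l=1}^{j-1}(l+1)\bar G_l,\qquad U_j'=\frac{A_n}\beta+\frac1{j+1}\sum_{l=1}^{j-1}(l+1)\bar G_l .$$
Both $U_j$ and $U_j'$ are $\mathcal H_{n+j-1}$-measurable, and
$$U_{j+1}=U_j'+\bar G_j,\qquad U_1\preceq U_j'\preceq U_j\preceq\tfrac{j+1}jU_j'. \tag{5}$$
Define the width $\omega_j(\tau)=\operatorname{tr}(U_j'^{-1}\bar G(\tau))$. The cutoff ensures $\omega_j\le\beta\eta\le1$.

**Lemma 4** (Decay of the width). *For $k=n+j-1\le K$,*
$$\mathbb E\,\omega_j(\tilde\tau_k)\le\frac{18d}{j+1},\qquad\mathbb E\,\omega_j(\tau_k)\le\frac{54d}{j+1}.$$

*Proof.* Let $u_j=\mathbb E\omega_j(\tau^*)$. By (3), $u_j=\mathbb E\omega_j(\tilde\tau_k)$. Suppose $k<K$ and put $q=j+1\le K$.

Let $X,Y,\tilde Y$ be the matrix $U_j'^{-1/2}\bar G(\tau)U_j'^{-1/2}$ at $\tau=\tau^*,\tau_k,\tilde\tau_k$ respectively. Each is positive semidefinite with trace at most one. Hence $(I+Y)^{-1}\preceq I-Y/2$, and
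$$\operatorname{tr}(U_{j+1}^{-1}\bar G(\tau^*))=\operatorname{tr}((I+Y)^{-1}X)\le\operatorname{tr}X-\tfrac12\operatorname{tr}(XY).$$

By (3), $X$ and $\tilde Y$ are i.i.d. given $\mathcal H_k$. Writing $\bar X=\mathbb E[X\mid\mathcal H_k]$,
$$\mathbb E\operatorname{tr}(X\tilde Y)=\mathbb E\operatorname{tr}(\bar X^2)\ge\frac{\mathbb E(\operatorname{tr}\bar X)^2}d\ge\frac{u_j^2}d .$$
Since $\operatorname{tr}(XY)\in[0,1]$, Lemma 3(b) gives $\mathbb E\operatorname{tr}(XY)\ge(u_j^2/d-5K^{-2})/e$. Combining this with (5) and $5<2e<6$,
$$u_{j+1}\le\frac{q+1}q\Big(u_j-\frac{u_j^2}{6d}+\frac1{q^2}\Big).$$

The first claim holds for $j\le17$ because $u_j\le1$. Suppose it holds for some $j\ge17$. The map $u\mapsto u-u^2/(6d)$ increases on $[0,3d]$, so
$$u_{j+1}\le\frac{q+1}q\Big(\frac{18d}q-\frac{54d}{q^2}+\frac1{q^2}\Big)\le\frac{18d(q+1)(q-2)}{q^3}\le\frac{18d}{q+1}.$$
The last step uses $(q+1)^2(q-2)=q^3-3q-2$. The second claim follows from the first by Lemma 3(b), since $18e+5<54$ and $j+1\le K^2$. $\square$

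**Lemma 5** (Estimation error without logarithms). *For $k=n+j-1\le K$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_{n,k}}\big\|(\Theta^k-\Theta^*)U_j^{1/2}\big\|^2\Big]\le1024(d+m).$$

*Proof.* Summing over the steps of $\tau_{n+l-1}$, put
$$N_l=\sum_i\chi^n_i\epsilon_i\phi(h_i)^\top,\qquad O_l=\sum_i\chi^n_i(y_i-g_0(h_i))\phi(h_i)^\top=\Theta^*\bar G_l+N_l .$$
Define
$$S_j=\frac1j\sum_{l<j}(l+1)N_l,\qquad\tilde\Theta=\Big(\hat\Theta_nU_1+\frac1j\sum_{l<j}(l+1)O_l\Big)U_j^{-1}.$$
The estimator $\tilde\Theta$ is $\mathcal H_k$-measurable, and $(\tilde\Theta-\Theta^*)U_j=(\hat\Theta_n-\Theta^*)U_1+S_j$. Since $A_n/\beta=U_1\preceq U_j$, on $\{\Theta^*\in\mathcal C_n\}$ we have
$$\|(\tilde\Theta-\Theta^*)U_j^{1/2}\|\le1+\|S_jU_j^{-1/2}\|. \tag{6}$$

Fix $v\in\mathcal V$. Let $\xi_l=\|S_l^\top v\|^2_{U_l^{-1}}$, $c_l=l/(l+1)$ and $\mathcal F_l=\sigma(\mathcal H_{n+l-1},\Theta^*)$. Each $\chi_i^n\phi(h_i)$ is determined before $\epsilon_i$ is drawn. Therefore, for every $\lambda\in\mathbb R^d$,
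$$\mathbb E\big[\exp\big(\lambda^\top N_l^\top v-\tfrac12\lambda^\top\bar G_l\lambda\big)\,\big|\,\mathcal F_l\big]=1.$$
Multiply by $\exp(c_l\lambda^\top S_l^\top v-\frac12\lambda^\top U_l'\lambda)$ and integrate over $\lambda$. Using $S_{l+1}=c_lS_l+N_l$ and (5), the Gaussian integrals give
$$\mathbb E\bigg[e^{\xi_{l+1}/2}\Big(\frac{\det U_l'}{\det U_{l+1}}\Big)^{1/2}\,\bigg|\,\mathcal F_l\bigg]=\exp\Big(\tfrac12c_l^2\|S_l^\top v\|^2_{U_l'^{-1}}\Big)\le e^{c_l\xi_l/2}.$$

Let $t_l=\omega_l(\tau_{n+l-1})$. Because $\log\det(I+Y)\le\operatorname{tr}Y$, we have $\log(\det U_{l+1}/\det U_l')\le t_l$. Thus $\zeta_l=\xi_{l+1}-c_l\xi_l-t_l$ satisfies $\mathbb E[e^{\zeta_l/2}\mid\mathcal F_l]\le1$. Unrolling from $\xi_1=0$,
$$\xi_j=\sum_{l<j}\frac{l+1}j\,t_l+\Xi(v),\qquad\Xi(v)=\sum_{l<j}\frac{l+1}j\,\zeta_l .$$

The first sum does not depend on $v$, and its mean is at most $54d$ by Lemma 4. The weights are at most one, so conditional Jensen gives $\mathbb Ee^{\Xi(v)/2}\le1$. Hence $\mathbb E\max_{v\in\mathcal V}\Xi(v)\le2m\log5$, and
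$$\mathbb E\|S_jU_j^{-1/2}\|^2\le4(54d+2m\log5)\le216(d+m).$$

By (6), the variable $\mathbf 1\{\Theta^*\in\mathcal C_n\}\|(\tilde\Theta-\Theta^*)U_j^{1/2}\|$ has $L^2$ norm at most $16\sqrt{d+m}$. By (3), the same holds with $\Theta^k$ in place of $\Theta^*$. The triangle inequality finishes the proof. $\square$

**Remark.** The usual analysis loses one logarithm in the sum of widths and another in the confidence radius. Lemma 4 removes the first by following the width of one fixed trajectory $\tau^*$. Lemma 5 removes the second, because the weights $l+1$ cancel the decay $1/(l+1)$.

The trace inequality in Lemma 4 resembles the information-ratio argument of Russo and Van Roy (2016). Gopalan (2026) also avoids the elliptical potential sum by tracking uncertainty along chosen directions, for a staged sampler. Lemma 5 adapts the method of mixtures (see Abbasi-Yadkori et al., 2011), which Russac et al. (2019) applied to weighted least squares.

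### 3.4 Regret with Linear Kernels

**Theorem 1.** *In the setting of Section 2, for every prior, PSRL satisfies*
$$\mathrm{BayesRegret}(T)\le1000\,\nu\sqrt{d(d+m)K}+C\,HR_{\max}\,d(d+m)\,\ell^2\log K .$$
*Moreover, $\mathbb E\Delta_K$ is at most $1/K$ times the right-hand side.*

*Proof.* Fix $k\le K$. Take $n=\lceil k/2\rceil$ and $j=k-n+1\ge k/2$. Condition on $(\mathcal H_k,M^*,M^k)$. On $\mathcal E_{n,k}$, apply Lemma 2 with $M=M^k$, $M'=M^*$, $\mu=\mu^k$ and cutoff $\chi^n$. The variance condition holds because $\mu^k=\mu^{M^k}$ and $M^k$ has the prior as its marginal law.

By (5), on every trajectory $\tau$,
$$Z\le\|(\Theta^k-\Theta^*)U_j^{1/2}\|^2\,\omega_j(\tau).$$
Cauchy–Schwarz and Lemmas 4 and 5 therefore give
$$\mathbb E\big[\mathbf 1_{\mathcal E_{n,k}}\sqrt{6E_0Z}\big]\le\sqrt{6\cdot1024(d+m)\cdot36d/k}\le471\sqrt{D/k}.$$

By Lemma 3(b) and (3), $\mathbb P(x_n(\tau_k)>\eta)\le ep_n+5K^{-2}$. The complement of $\mathcal E_{n,k}$ contributes at most $4BK^{-2}$ to (4). Altogether,
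$$\mathbb E\Delta_k\le500\,\nu\sqrt{D/k}+B\big(e\,p_{\lceil k/2\rceil}+9K^{-2}\big). \tag{7}$$

Sum (7) over $k$. Each $p_n$ appears at most twice, so Lemma 3(c) gives the first claim. Since $A_n$ increases with $n$, the sequence $p_n$ is nonincreasing. Thus $p_{\lceil K/2\rceil}\le\frac2K\sum_np_n$, and (7) at $k=K$ gives the second claim. $\square$

**Corollary 1** (Linear kernel with unbounded states). *Let $\phi(s,a)=(s,a)$, $d=d_s+d_a$ and $f^M(h)=Wh$. Let $b\ge2$ bound each of $\sup_{a\in\mathcal A}\|a\|$, $\mathbb E\|s_1\|$, $\sigma_f\sqrt{d_s}$, $\mathbb E\|W^*\|$ and $\mathbb E\|\Theta^*\|$. Then*
$$\mathrm{BayesRegret}(T)\le C\big(R_{\max}\sqrt H+\sigma_r\big)d\sqrt T+CR_{\max}d^2H^3\log^3(bT).$$

*Proof.* Consider $W^*$, $\Theta^*$, the $K$ initial states and the $T$ transition noises $\sigma_f\epsilon_i^f$. These are at most $3T$ variables. By Markov's inequality, all have norm at most $u=3bT^3$ with probability at least $1-T^{-2}$.

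On that event, $\|h_1\|\le2u$ and $\|h_{i+1}\|\le u\|h_i\|+2u$ in each episode, so $\|h_i\|\le(3u)^i$. Thus (2) holds with $\Lambda=(3u)^H$, and $\ell\le CH\log(bT)$. Apply Theorem 1 with (1) and $m\le d$. $\square$

**Remark.** Fan and Ming (2021) assume that the visited pairs stay bounded. In that case, and whenever $\Lambda$ is polynomial, $\ell$ is logarithmic. Combining Theorem 1 with the trivial bound $BK$ and $\min(a,b)\le\sqrt{ab}$ then gives $\tilde O(d\sqrt{HT})$ for every $T$ when $d_s\le d$. This is smaller than their bound by a factor of $H$.

For a linear bandit ($H=d_s=1$ and a fixed initial state), we have $\nu=\sigma_r$. Exact Thompson sampling therefore has leading term $O(\sigma_rd\sqrt T)$ under any prior with bounded mean rewards, without the factor $\sqrt{\log T}$ of Dong and Van Roy (2018).

### 3.5 Extension to Nonlinear Kernels

Theorem 1 already covers any fixed feature representation. For infinite-dimensional models we adopt the assumptions of Flynn et al. (2026). The reward is known, $\mathcal A$ is bounded, and $\rho=\mathcal N(0,\sigma_f^2I)$. The coordinates of $f^*$ are independent centered Gaussian processes whose kernel satisfies
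$$\kappa(h,h)\le\kappa_0,\qquad|\kappa(h,h')-\kappa(h,h'')|\le L_\kappa\|h'-h''\|^\alpha,\qquad\alpha\in(0,1].$$
With $\mathbf K_T$ the kernel matrix of the visited pairs, their expected information gain is
$$\gamma_T(\varrho)=\mathbb E\Big[\mathbf 1\{\text{all visited pairs have norm}\le\varrho\}\cdot\tfrac12\log\det(I+\sigma_f^{-2}\mathbf K_T)\Big].$$

**Theorem 2.** *There is a constant $c$, depending only on $d_s,d_a,\kappa_0,L_\kappa,\alpha,\sigma_f$ and $\sup_{a\in\mathcal A}\|a\|$, such that with $\gamma=1+\gamma_T(c\sqrt{\log T})$,*
$$\mathrm{BayesRegret}(T)\le c\min\Big\{\nu\sqrt{K\gamma\log T}+HR_{\max}\gamma\log^2T,\ \ R_{\max}\sqrt{H\gamma T}\,\log T\Big\}.$$

Appendix C contains the proof. The use of Gaussian suprema to confine the states is due to Flynn et al. (2026). The gain of $\sqrt H$ comes from Lemma 2.

## 4 Lower Bounds

In this section $\sigma_f=R_{\max}=1$, the reward is known, and $\Phi$ is the standard normal distribution function. In each construction, one noisy transition decides the return of the whole episode. We first bound the loss on that transition, using a Gaussian prior as in Rusmevichientong and Tsitsiklis (2010).

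**Lemma 6** (Loss on one transition). *Let $0<\varepsilon\le\frac14$, $v=\varepsilon^2/q$ and $w\sim\mathcal N(0,vI_q)$. Suppose that, given a $\sigma$-field $\mathcal F$, $w$ is Gaussian with covariance $(v^{-1}I+J)^{-1}$, where $J\succeq0$ and $\mathbb E\operatorname{tr}J\le q^2/(8\varepsilon^2)$. Then every $\mathcal F$-measurable $a$ with $\|a\|\le1$ satisfies*
$$\mathbb E\Phi(\|w\|_1/\sqrt q)-\mathbb E\Phi(\langle w,a\rangle)\ge\varepsilon/6.$$

*Proof.* Let $\bar w$ and $\Sigma$ be the conditional mean and covariance. Then
$$\mathbb E\|\bar w\|^2=\mathbb E\operatorname{tr}(vI-\Sigma)\le v^2\,\mathbb E\operatorname{tr}J\le\varepsilon^2/8.$$
Consequently,
$$\mathbb E\Phi(\langle w,a\rangle)=\mathbb E\Phi\Big(\frac{\langle\bar w,a\rangle}{\sqrt{1+a^\top\Sigma a}}\Big)\le\frac12+\frac{\mathbb E\|\bar w\|}{\sqrt{2\pi}}\le\frac12+\frac{0.36\,\varepsilon}{\sqrt{2\pi}}.$$

For $X=\|w\|_1/\sqrt q$ we have $\mathbb EX=\varepsilon\sqrt{2/\pi}$, and Minkowski's inequality gives $\mathbb EX^3\le1.6\varepsilon^3$. For $x\ge0$, $\Phi(x)\ge\frac12+(x-x^3/6)/\sqrt{2\pi}$. Hence $\mathbb E\Phi(X)\ge\frac12+0.78\varepsilon/\sqrt{2\pi}$. Finally, $0.42/\sqrt{2\pi}>1/6$. $\square$

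**Theorem 3.** *Let $H\ge2$.*

*(a) For all $d,d_s\ge1$ and $K\ge d(d+d_s)$, there is an instance of Section 2.2, with $\|\phi\|\le1$ and a Gaussian prior, on which every algorithm has Bayesian regret at least $\frac1{70}H\sqrt{d(d+d_s)K}$.*

*(b) For all $d\ge2$ and $K\ge d^2H^2$, there is an instance of Corollary 1, with a centered Gaussian prior and $b\le CT^2$, on which every algorithm has Bayesian regret at least $\frac1{700}d\sqrt{HT}$.*

*Proof of (a).* Let $q=\max(d,d_s)$, $\varepsilon=\frac14\sqrt{dq/K}$ and $\mathcal A=\{\pm q^{-1/2}\}^q$. The entries of $\Theta^*$ are i.i.d. $\mathcal N(0,\varepsilon^2/q)$. The initial state is uniform on $d$ distinct points $o_1,\dots,o_d$ with $\|o_j\|_1\le1$.

For a large $L$, let $\mathcal W=\{s:\|s\|_1>Ld_s\}$, and let the reward be $\mathbf 1\{s\in\mathcal W\}$. Write $\vec1$ for the all-ones vector. Away from the points $o_j$, set $\phi=0$, with $g_0=2L\vec1$ on $\mathcal W$ and $g_0=0$ elsewhere. At $(o_j,a)$, set $g_0=Lu$, where:

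- if $q=d$, then $u=\vec1$ and $\phi=a$, and we write $w=\Theta^{*\top}\vec1/\sqrt{d_s}$;
- if $q>d$, then $u=\sqrt q\,a$ and $\phi=e_j$, and we write $w=\Theta^*e_j$.

Thus $s_2=Lu+\Theta^*\phi+\epsilon_1$ with $u\in\{\pm1\}^{d_s}$. With probability tending to one as $L\to\infty$, the signs of $s_2$ are those of $u$, and all later states lie on the same side of the boundary of $\mathcal W$ as $s_2$. On that event,
$$\|s_2\|_1-Ld_s=\sqrt{d_s}\,\langle w,a\rangle+\langle u,\epsilon_1\rangle .$$
So the expected return given $(\Theta^*,j,a)$ tends to $(H-1)\Phi(\langle w,a\rangle)$. Later actions have no effect, and there are finitely many pairs $(j,a)$. By bounded convergence, the total error from using this limit is $o(1)$ uniformly over algorithms.

Almost surely, only first steps carry information. Let $\mathcal F$ contain the history, the current initial state and the algorithm's randomness. In the first case, $J$ is the sum of $aa^\top$ over past first actions, so $\operatorname{tr}J\le K$. In the second case, $J$ is $I_q$ times the number of past visits to $o_j$, so $\mathbb E\operatorname{tr}J\le qK/d$. Both bounds are below $q^2/(8\varepsilon^2)=2qK/d$.

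The best action has $\langle w,a\rangle=\|w\|_1/\sqrt q$. By Lemma 6, the regret is at least
$$\frac{(H-1)K\varepsilon}6-o(1)\ge\frac{H\sqrt{d(d+d_s)K}}{48\sqrt2}-o(1).$$
Since $48\sqrt2<70$, a large enough $L$ proves (a).

*Proof of (b).* Let $d_s=1$, $q=d-1$, $\varepsilon=q/(4\sqrt K)$, $\mathcal A=\{0\}\cup\{\pm q^{-1/2}\}^q$ and $s_1=0$. Set
$$s_{i+1}=\theta s_i+\langle w,a_i\rangle+\epsilon_i,\qquad\bar r(s,a)=\mathbf 1\{s>0\}-\mathbf 1\{s\ne0,\ a\ne0\}.$$
Here $w\sim\mathcal N(0,\varepsilon^2I_q/q)$ and $\theta\sim\mathcal N(0,\theta_0^2)$ are independent, with $\theta_0=1+1000T^2$.

Condition on a value $\theta\ge\theta_0$. If $(\theta-1)|s_2|>\|w\|+\max_{i\ge2}|\epsilon_i|$, then all later states of the episode have the sign of $s_2$, whatever the actions. The noise $\epsilon_1$ is independent of $(w,a_1,\epsilon_2,\dots,\epsilon_H)$ and has density below $\frac12$. So this condition fails with probability at most $H/(\theta-1)$. These failures change the total expected return by at most $KH^2/(\theta-1)\le0.001$.

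Let $N$ be the algorithm's expected number of nonzero actions at steps $i\ge2$. Compare with the policy that plays $\operatorname{sign}(w)/\sqrt q$ first and zero afterwards. The conditional regret is at least
$$N+(H-1)\sum_k\mathbb E\big[\Phi(\|w\|_1/\sqrt q)-\Phi(\langle w,a_{k,1}\rangle)\big]-0.002,$$
and every summand is nonnegative.

If $N>K$, this is at least $dH\sqrt K-0.002$. Otherwise, the sum $J$ of $aa^\top$ over all past actions has $\mathbb E\operatorname{tr}J\le2K=q^2/(8\varepsilon^2)$, and Lemma 6 gives $(H-1)q\sqrt K/24-0.002$. As $dH\sqrt K\ge16$, both quantities exceed $dH\sqrt K/100$.

Regret is nonnegative for every $\theta$, and $\mathbb P(\theta\ge\theta_0)>0.15$. Since $H\sqrt K=\sqrt{HT}$, this proves (b). $\square$

**Remark.** In (a) one can take $\Lambda=K^3$. Theorems 1 and 3(a) therefore match up to a universal constant once $K\ge D\log^6T$. Corollary 1 and Theorem 3(b) match once $K\ge d^2H^4\log^6T$. The system in (b) is unstable, and stable systems may admit smaller regret through a smaller $\nu$.

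The proof of Fan and Ming (2021) passes through the factor $\sqrt{d_sd}$ before rounding it up to $d$. Part (a) with $H=2$ shows that this smaller factor is not attainable in general when $d\gg d_s$. Their Lemma 3 applies a tail bound for a fixed input at inputs that depend on the sampled model. Our operator-norm bounds allow for that dependence.

## 5 Conclusion

For models that are linear in known features with Gaussian noise, the Bayesian regret of unmodified PSRL has leading term $O(\sqrt{d(d+d_s)HT})$ under every prior. In the worst case no algorithm does better by more than a constant. For bounded Hölder kernels, the same value comparison gives $\tilde O(\sqrt{H\gamma_TT})$. The optimal lower-order term and the effect of approximate planning remain open.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
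- Chowdhury, S. R. and Gopalan, A. Online learning in kernelized Markov decision processes. AISTATS, 2019.
- Dong, S. and Van Roy, B. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
- Fan, Y. and Ming, Y. Model-based reinforcement learning for continuous control with posterior sampling. ICML, 2021.
- Flynn, H., Watson, J., Posner, I., and Peters, J. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. ICML, 2026. arXiv:2603.08287.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- Goo, T. and Hong, K. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- Gopalan, A. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
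- Hamidi, N. and Bayati, M. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- Osband, I., Russo, D., and Van Roy, B. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.
- Osband, I. and Van Roy, B. Model-based reinforcement learning and the eluder dimension. NeurIPS, 2014.
- Rusmevichientong, P. and Tsitsiklis, J. N. Linearly parameterized bandits. Mathematics of Operations Research, 2010.
- Russac, Y., Vernade, C., and Cappé, O. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Strens, M. A Bayesian framework for reinforcement learning. ICML, 2000.
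- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Zhu, Y., Duchi, J. C., and Van Roy, B. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## Appendix A: Proof of Lemma 1

Let $\epsilon_i$ be the noises under $P_t$. Put $c=t'-t$ and $N=c\sum_i\chi_i\langle\delta(h_i),\epsilon_i\rangle$. Then
$$\mathcal L=\frac{dP_{t'}}{dP_t}=\exp(N-c^2Z/2),\qquad c^2Z\le4z\le1.$$
Hence $\mathcal L<1/e$ implies $N<-\frac12$.

Conditioning step by step gives $E_t\exp(-\lambda N-\lambda^2c^2Z/2)=1$ for every $\lambda$. With $\lambda=1/(8z)$, Markov's inequality yields
$$P_t(N<-\tfrac12)\le e^{-\lambda/2+2\lambda^2z}=e^{-1/(32z)}=K^{-2}.$$
Therefore $E_tF\le E_t[e\mathcal LF]+P_t(\mathcal L<1/e)\le eE_{t'}F+K^{-2}$. $\square$

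## Appendix B: Proof of Lemma 3

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\phi_t$ be predictable vectors, let $\varepsilon_t$ be conditionally standard Gaussian scalars, and fix $A\succ0$. With probability at least $1-\delta_0$, all partial sums satisfy
$$\Big\|\sum\varepsilon_t\phi_t\Big\|^2_{(A+\sum\phi_t\phi_t^\top)^{-1}}\le\log\frac{\det(A+\sum\phi_t\phi_t^\top)}{\det A}+2\log\frac1{\delta_0}.$$

*(a)* As in Kakade et al. (2020), we pass to the operator norm through a net. Apply the inequality to the noises $\langle v,\epsilon_i\rangle$ for each $v\in\mathcal V$, with $\delta_0=5^{-m}K^{-2}$. On the event (2),
$$\log(\det A_{K+1}/\det A_1)\le d\log(1+T\Lambda^4)\le4d\ell. \tag{8}$$
Let $S=\sum\epsilon\,\phi(h)^\top$, summed over all steps before episode $n$. With probability at least $1-2K^{-2}$, the event (2) holds and
$$\|SA_n^{-1/2}\|^2\le4(4d\ell+2m\log5+4\log K)\le32(d+m)\ell .$$
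Since $\hat\Theta_n-\Theta^*=(S-\Lambda^{-2}\Theta^*)A_n^{-1}$, we then have
$$\|(\hat\Theta_n-\Theta^*)A_n^{1/2}\|\le\sqrt{32(d+m)\ell}+1\le\sqrt\beta .$$

The set $\mathcal C_n$ is $\mathcal H_k$-measurable. By (3), $\mathbb P(\Theta^k\notin\mathcal C_n)=\mathbb P(\Theta^*\notin\mathcal C_n)\le2K^{-2}$. On $\mathcal E_{n,k}$, every trajectory satisfies
$$Z\le4\beta\sum_i\chi_i^n\|\phi(h_i)\|^2_{A_n^{-1}}\le4\beta\eta=z.$$

*(b)* Condition on $(\mathcal H_k,M^*,M^k,\tau^*)$, and take $M=M^k$, $M'=M^*$ and $\mu=\mu^k$. The retained parts of $\tilde\tau_k$ and $\tau_k$ have their laws under $P_0$ and $P_1$ respectively. On $\mathcal E_{n,k}$, apply Lemma 1 in either direction. The complement adds at most $4K^{-2}$.

*(c)* For $Y\succeq0$ we have $\det(I+Y)\ge1+\operatorname{tr}Y$, and for $x\ge0$ we have $\min(1,x)\le2\log(1+x)$. So on the event (2), inequality (8) gives
$$\sum_n\min(1,x_n(\tau_n))\le2\sum_n\log\frac{\det A_{n+1}}{\det A_n}\le8d\ell .$$
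Off that event the sum is at most $K$. Since $\eta\le1$, it follows that $\sum_n\mathbb P(x_n(\tau_n)>\eta)\le9d\ell/\eta$. By (3) and part (b) with $k=n$,
$$\sum_np_n\le\frac{9e\,d\ell}\eta+\frac5K\le CD\ell^2\log K.\qquad\square$$

## Appendix C: Proof of Theorem 2

The constants $c_1,c_2,\dots$ depend only on the parameters listed in the theorem. We may assume that $T$ exceeds such a constant, since otherwise the trivial bound $2R_{\max}T$ suffices.

We use two standard facts about a centered separable Gaussian process $\psi$. Let $\varsigma^2$ bound its variances, and let $N(\varepsilon)$ be its covering numbers in the canonical metric. Dudley's bound and the Borell–TIS inequality state that
$$\mathbb E\sup\psi\le C\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon,\qquad\mathbb P(\sup\psi>\mathbb E\sup\psi+u\varsigma)\le e^{-u^2/2}.$$

**Uniform confidence.** Let $\bar f^k$ and $\sigma_k^2$ be the posterior mean and coordinate variance given $\mathcal H_k$. For $f\in\{f^*,f^k\}$, each coordinate $\psi$ of $f-\bar f^k$ is conditionally a centered Gaussian process. Its increments have variance at most $2L_\kappa\|h-h'\|^\alpha$, since conditioning only reduces Gaussian variances.

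Cover $\{\|h\|\le T\}$ by at most $(3T^{1+1/\alpha})^{d_s+d_a}$ balls of radius $T^{-1/\alpha}$, and put $\varsigma=\sqrt{2L_\kappa/T}$. On a ball with center $h_0$, we have $\sigma_k(h_0)\le\sigma_k(h)+\varsigma$. Also $N(\varepsilon)\le(3(\varsigma/\varepsilon)^{2/\alpha})^{d_s+d_a}$ for $\varepsilon\le\varsigma$, and $N(\varepsilon)=1$ for larger $\varepsilon$. So with probability at least $1-4e^{-u^2/2}$,
$$|\psi(h_0)|\le u\,\sigma_k(h_0),\qquad\sup_h|\psi(h)-\psi(h_0)|\le c_1(1+u)T^{-1/2},$$
where the supremum is over that ball.

Take $u$ to be a large multiple of $\sqrt{\log T}$ and apply a union bound. We obtain an event $\mathcal E$ of probability at least $1-1/T$ on which all initial states and noises have norm at most $c_2\sqrt{\log T}$, and
$$\|f(h)-\bar f^k(h)\|^2\le c_2\big(\sigma_k^2(h)+1/T\big)\log T \tag{9}$$
for all $k\le K$, $f\in\{f^*,f^k\}$ and $\|h\|\le T$.

At $k=1$, where $\bar f^1=0$, inequality (9) bounds $\|f^*\|$ on this ball. By induction on the step, all visited pairs have norm at most $c_3\sqrt{\log T}\le T$ on $\mathcal E$.

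**Sum of variances.** Along the real trajectory of episode $k$, let
$$Z_k=\sigma_f^{-2}\sum_i\|f^k(h_i)-f^*(h_i)\|^2,\qquad x_k=\sigma_f^{-2}\sum_i\sigma_k^2(h_i).$$
On $\mathcal E$, (9) gives $\min(1,Z_k)\le c_4(\min(1,x_k)+1/K)\log T$.

Let $\Sigma_k$ be the posterior kernel given $\mathcal H_k$, evaluated at the $H$ pairs of episode $k$. The inequalities of Appendix B(c) and the Schur complement formula give
$$\sum_k\min(1,x_k)\le2\sum_k\log\det(I+\sigma_f^{-2}\Sigma_k)=2\log\det(I+\sigma_f^{-2}\mathbf K_T).$$
The complement of $\mathcal E$ contributes at most $K/T\le1$ to $\Psi:=\sum_k\mathbb E\min(1,Z_k)$. Taking $c\ge c_3$, we get $\Psi\le c_5\gamma\log T$.

**Regret.** Apply Lemma 2 to $(M^k,M^*,\mu^k)$ with the cutoff $\chi_i=\mathbf 1\{\sum_{i'\le i}\|\delta(h_{i'})\|^2\le z\}$, which is always admissible. On the real trajectory, $Z\le\min(1,Z_k)$ and $\mathbf 1\{\chi_H=0\}\le\min(1,Z_k)/z$. By (4) and Cauchy–Schwarz,
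$$\mathrm{BayesRegret}(T)\le\nu\sqrt{6K\Psi}+2\nu+64B\Psi\log K .$$
This is the first bound. For the second, take $\nu=HR_{\max}$, combine with the trivial bound $BK$, and use $\min(K,\gamma\log^2T)\le\sqrt{K\gamma}\,\log T$. $\square$

Flynn et al. (2026) omit the last transition of each episode from the posterior. That transition does not affect the return, so the proof applies to their convention with all sums restricted to $i<H$.
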